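\documentclass[11pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\SPT}{\textsf{SymmetricPoissonTower}}
\newcommand{\QT}{\textsf{QubitTower}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\Fs}{\mathcal{F}_*}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\var}{\mathbb{V}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}

\title{Harmonic Decomposition Characterizes\\ Moment Estimation in Logarithmic Quantum Space}
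\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A turnstile stream builds a vector $\x\in\Z^n$ by additions and subtractions. Given a symmetric $f\colon\Z\to\R_+$ with $f(0)=0$, the task is to $(1\pm\epsilon)$-approximate the moment
\[
f(\x)=\sum_{v\in[n]}f(\x_v).
\]
Wang's \SPT{} does this in $O(\epsilon^{-2}\log^2n)$ bits when $f$ lies in the cone $\Fs$ generated by the harmonics $1-\cos(\gamma z)$, and more generally when $f=g-h$ with $g,h\in\Fs$ and $g+h=O(f)$. We ask whether this class is a by-product of one estimator, or whether some computational resource singles it out.

\medskip

Logarithmic quantum memory singles it out. Among functions of polynomial range, the $f$-moment can be approximated in one pass with $O_\epsilon(\log n)$ qubits for every $\epsilon$ \emph{if and only if} $f$ is a limit, in relative error, of such differences $g-h$. The same class is characterized by $O_\epsilon(\log n)$ bits of classical one-way communication. The main step is a lower bound for arbitrary $f$: if every decomposition of $f$ involves cancellation by a factor $K$, then each of $\Omega(\log n)$ scales separately costs $\Omega(\log K)$ qubits.

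\medskip

For every nonzero $f\in\Fs$ of polynomial range, the quantum space complexity is $\Theta(\epsilon^{-2}\log n)$. This is below the classical lower bound for counting nonzero entries, and quadratically below the classical complexity of the golden harmonic moment.
\end{abstract}

\section{Introduction}

We consider a vector $\x\in\Z^n$ that starts at zero and receives updates $(v,\Delta)$, each adding $\Delta$ to $\x_v$. The final vector lies in $[-M,M]^n$. Throughout, $f\colon\Z\to\R_+$ is symmetric with $f(0)=0$. To \emph{$(1\pm\epsilon)$-approximate} the $f$-moment is to output, with probability at least $2/3$, a number within $\epsilon f(\x)$ of $f(\x)$. In this introduction $M=\poly(n)$. As in \cite{Wang}, a random oracle is available for free.

\paragraph{Zero-one laws.} Braverman and Ostrovsky \cite{BO} determined which monotone $f$ are \emph{tractable}, that is, approximable in polylogarithmic space. Braverman, Chestnut, Woodruff, and Yang \cite{BCWY} gave a corresponding law for all but the nearly periodic functions. These laws disregard logarithmic factors, so they do not say which moments attain the minimum possible space, $\Theta(\log n)$.

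\paragraph{Harmonic sketches.} Wang \cite{Wang} works with the harmonics $f_\gamma(z)=1-\cos(\gamma z)$ and their cone
\[
\Fs=\Big\{cz^2+\int_0^\infty f_\gamma(z)\,\nu(d\gamma)\ \Big|\ c\ge0,\ \nu\ge0,\ \int\min(\gamma^2,1)\,\nu(d\gamma)<\infty\Big\}.
\]
The cone contains $|z|^p$ for $p\in[0,2]$, $\log(1+|z|)$, $1-e^{-|z|}$, and many nearly periodic functions. The \SPT{} estimates any of these moments from $O(\epsilon^{-2}\log n)$ cells of $O(\log n)$ bits each. It also estimates \emph{signed combinations} $f=g-h$ with $g,h\in\Fs$, at a cost that grows with the ratio $(g+h)/f$.

This ratio enters through a Cauchy--Schwarz bound on the variance of one particular estimator. There is no evident reason for other algorithms to be affected by it, which prompts our question.
\begin{center}
\emph{Is there a resource bound under which the estimable moments\\ are exactly the signed combinations of harmonics?}
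\end{center}

\paragraph{Our Contribution: A Converse to the Harmonic Approach.} There is such a bound, namely $O(\log n)$ qubits of streaming memory. Every signed combination with bounded ratio can be estimated within it. Conversely, if any quantum algorithm estimates the $f$-moment within it, then $f$ is approximately such a combination. The converse assumes neither linearity of the algorithm nor regularity of $f$. It already holds for two-party one-way protocols, so it also yields classical lower bounds. \Cref{tab:summary} lists some consequences of our results.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
moment & bits & qubits \\
\hline
any nonzero $f\in\Fs$ & $O(\log^2n)$ \cite{Wang,PW} & $\Theta(\log n)$\\
$L_0$ & $\Omega(\log n\log\log n)$ \cite{WY} & $\Theta(\log n)$\\
golden harmonic moment & $\Theta(\log^2 n)$ & $\Theta(\log n)$\\
$|z|^p(2+\sin\ln|z|)$, $0<p<2$ & $O(\log^2 n)$ \cite{Wang} & $\Theta(\log n)$\\
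$|z|^p(2+\sin\ln|z|)$, $p\in\{0,2\}$ & $\mathrm{polylog}(n)$, not $O(\log n)$ & not $O(\log n)$\\
$f\in\Fs$ named after the stream & $\Theta(\log^2n)$ & $\Theta(\log^2n)$\\
\hline
\end{tabular}
\caption{One-pass turnstile space for small constant $\epsilon$ and functions of polynomial range. The classical upper bounds all follow from \cite{Wang}.}
\label{tab:summary}
\end{table}

\subsection{Insight: Why Should Every Algorithm Be Harmonic?}

One direction is short. The harmonic estimator uses a cell $X$ only through the homomorphism $X\mapsto e^{i\gamma X}$. A homomorphism into the unit circle can be accumulated in the phase of a single qubit, however large $X$ becomes. Thus, when $f$ is known in advance, each cell shrinks from $\log n$ bits to one qubit.

For the other direction, suppose that every decomposition of $f$ has ratio larger than $K$. Convex duality then gives two histograms whose $f$-moments differ noticeably, although all their harmonic moments agree up to a factor $1\pm1/K$. We turn the histograms into Poisson noise, which acts on the message of an arbitrary protocol. The eigenvalues of the two noise operators are exponentials of harmonic moments, so the operators are $1/K$-close in the Euclidean sense. Passing directly to statistical distance loses a factor exponential in the message length $S$, and gives only $S=\Omega(\log K)$.

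\paragraph{The key insight.} The loss is governed by the \emph{entropy that the noise adds}, which can be much smaller than $S$. To tell the histograms apart at noise intensity $t$, a protocol must gain $\Omega(\log K)$ entropy between intensities $t$ and $3t$. These gains telescope over $\Omega(\log n)$ scales, and their sum is at most $S$.

\subsection{Organization}
\Cref{sec:tech} gives definitions, results, and related work. \Cref{sec:tower} constructs the quantum sketch. \Cref{sec:converse} proves the converse, and \cref{sec:main} assembles the main theorems. The appendices contain examples and the supporting lower bounds.

\section{Technical Introduction \& Related Work}\label{sec:tech}

\subsection{Models}
A \emph{quantum streaming algorithm} with space $S$ keeps $S$ qubits, including any classical bits. For each update it applies a channel that depends on the update and the oracle, and at the end it measures. Let $Q(f,n,M,\epsilon)$ be the least space needed to $(1\pm\epsilon)$-approximate the $f$-moment.

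In the \emph{one-way game}, Alice holds $\y\in\Z^n$ and Bob holds $\bb\in\Z^n$, with $\y-\bb\in[-M,M]^n$. They share randomness, Alice sends one message, and Bob must $(1\pm\epsilon)$-approximate $f(\y-\bb)$. Let $R^\to$ and $Q^\to$ denote the least message length in bits and in qubits, with the same four arguments. Then $Q^\to\le\min(Q,R^\to)$.

\subsection{Harmonic Overhead}

\begin{definition}[overhead and the class $\Hc$]
The \emph{overhead} $K(f,M,\epsilon)$ is the infimum of all $K\ge0$ for which there are $g,h\in\Fs$ with
\begin{equation}\label{eq:overhead}
|g(z)-h(z)-f(z)|\le\epsilon f(z)\qquad\text{and}\qquad g(z)+h(z)\le Kf(z)
\end{equation}
for all $z\in[M]$. We write $f\in\Hc$ if, for every $\epsilon>0$, some $g,h\in\Fs$ and $K<\infty$ satisfy \eqref{eq:overhead} on all of $\Z$.
\end{definition}

Thus $K(f,M,0)^2$ is the best possible value of the factor $\tilde h(M)$ in \cite{Wang}. We let $\kappa(f,M)$ be the ratio of the largest value of $f$ on $[M]$ to its smallest positive value there. We say that $f$ has \emph{polynomial range} if $\kappa(f,M)\le\poly(M)$. This plays the role of the drop-rate condition in \cite{Wang}.

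We need one compactness property. Put $k_\gamma(z)=f_\gamma(z)/f_\gamma(1)$ for $0<\gamma\le\pi$, and $k_0(z)=z^2$. For integer $z$, this is continuous in $\gamma$ and at most $z^2$. On the integers, $f_\gamma$ depends only on $\pm\gamma$ modulo $2\pi$. Hence the members of $\Fs$ are exactly the functions
\begin{equation}\label{eq:rep}
g=\int_{[0,\pi]}k_\gamma\,\eta(d\gamma),\qquad \eta\text{ a finite positive measure, of total mass }g(1).
\end{equation}
Weak compactness of bounded sets of measures on $[0,\pi]$ now gives the following.

\begin{lemma}\label{lem:compact}
A sequence $g_j\in\Fs$ with $g_j(1)$ bounded has a subsequence that converges pointwise on $\Z$ to a member of $\Fs$. Consequently a finite overhead is attained, and $f\in\Hc$ if and only if $\sup_MK(f,M,\epsilon)<\infty$ for every $\epsilon>0$.
\end{lemma}

\subsection{Formal Statement of New Results}

\begin{theorem}[characterization]\label{thm:main}
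For a function $f$ of polynomial range, the following are equivalent.
\begin{enumerate}
\item[(a)] $f\in\Hc$.
\item[(b)] $Q(f,n,n,\epsilon)=O_\epsilon(\log n)$ for every $\epsilon>0$.
\item[(c)] $R^\to(f,n,n,\epsilon)=O_\epsilon(\log n)$ for every $\epsilon>0$.
\item[(d)] $Q^\to(f,n,n,\epsilon)=O_\epsilon(\log n)$ for every $\epsilon>0$.
\end{enumerate}
\end{theorem}

The constants above may depend on $f$. In the quantitative version below, $C$ and all implicit constants are absolute.

\begin{theorem}[space in terms of overhead]\label{thm:quant}
Let $0<\epsilon\le1/40$, suppose that $f$ is not identically zero on $[M]$, and put $\kappa=\kappa(f,M)$.
\begin{description}
\item[Upper bound.] If $K=K(f,M,\epsilon/2)$ is finite, then $Q(f,n,M,\epsilon)$ and $R^\to(f,n,M,\epsilon)$ are both $O(K^2\epsilon^{-2}\log(n\kappa K/\epsilon))$.
\item[Cost of overhead.] If $f$ has no zero in $[M]$ and $n\ge(\kappa/\epsilon)^C$, then
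\[
Q^\to(f,n,M,\epsilon)=\Omega\big(\log(2+K(f,M,20\epsilon))\cdot\log n\big).
\]
\item[Cost of accuracy.] If $n\ge C\epsilon^{-2}$, then $Q^\to(f,n,M,\epsilon)=\Omega(\epsilon^{-2}\log(\epsilon^2n))$.
\end{description}
\end{theorem}

\begin{corollary}
For every nonzero $f\in\Fs$ of polynomial range, $M\le\poly(n)$, and $n^{-0.49}\le\epsilon\le1/40$, the quantum space complexity of the $f$-moment is $\Theta(\epsilon^{-2}\log n)$.
\end{corollary}

\begin{remark}
The logarithmic dependence on $K$ in the lower bound cannot be improved in general; see \cref{sec:legendre}.
\end{remark}

The saving over the \SPT{} uses both quantum memory and advance knowledge of $f$. Neither is enough alone. Let $\varphi=(1+\sqrt5)/2$, and let $g_{gold}=f_{2\pi\varphi}$ be the golden harmonic of \cite{Wang}, which has polynomial range.

\begin{theorem}\label{thm:needed}
\begin{enumerate}
\item[(i)] A classical streaming algorithm that $(1\pm\frac12)$-approximates the $g_{gold}$-moment with $M=n$ uses $\Omega(\log^2n)$ bits.
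\item[(ii)] Let $\epsilon\le1/40$, $n\ge C\epsilon^{-2}$, and $M\ge2$. A quantum streaming algorithm that $(1\pm\epsilon)$-approximates $f_\gamma(\x)$, for a $\gamma\in\{\pi/2^p:1\le 2^p\le M\}$ named after the stream, uses $\Omega(\epsilon^{-2}\log(\epsilon^2n)\log M)$ qubits.
\end{enumerate}
\end{theorem}

\subsection{Related Work}

Our algorithm combines known ingredients. Pettie and Wang \cite{PW} tailor the tower to one function by projecting with a L\'evy process. The $(-1/3)$-aggregation of levels is from \cite{Wang}, and signed combinations appear in \cite{Cohen,Wang,PW}. Counting by rotating a qubit goes back to the quantum automata of Ambainis and Freivalds \cite{AF}. It is well known that a qubit measured once can be simulated with $O(1)$ bits and shared randomness \cite{TB}. We use rejection sampling from a Kochen--Specker type model \cite{KS} for this.

\medskip

Montanaro \cite{Mon} obtained quantum advantages for frequency moments, and Feng et al.\ \cite{Feng} for entropy, using several passes. Doriguello and Montanaro \cite{DM} give quantum sketches for Hamming distance in the simultaneous message model. Fourier analysis of matrix-valued functions has been used for quantum streaming lower bounds by Kallaugher and Parekh \cite{KP}. We know of no published characterization of the moments computable in logarithmic quantum space or with logarithmic one-way communication.

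\medskip

The closest precedents for our converse are the theorem of Andoni, Krauthgamer, and Razenshteyn \cite{AKR} that sketchable norms embed into $\ell_{1-\epsilon}$, and the factorization-norm bound of Linial and Shraibman \cite{LS}. Both extract Hilbert-space structure from a protocol for a single decision problem, and we follow them in using duality. What we add is a way to charge every scale separately. The usual tool for that is augmented indexing \cite{KNW}, in which Bob cancels the larger scales and treats the smaller ones as noise. It is inadequate here. Alice's input at a smaller scale is a dense random mask, whose moment can exceed the signal by a factor $\poly(M)$.

The supporting bounds in \cref{sec:support} adapt existing arguments. The cost of accuracy and \cref{thm:needed}(ii) follow \cite{JKS,KNW}, and \cref{thm:needed}(i) follows the Sum-Equal arguments of Viola \cite{Viola} and Woodruff and Yang \cite{WY}.

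\section{The \QT{} Sketch}\label{sec:tower}

Fix $g\in\Fs$. By the L\'evy--Khintchine theorem, for each $t>0$ there is a symmetric real random variable $\Theta$ with $\E e^{iz\Theta}=e^{-tg(z)}$ for all $z$.

\begin{definition}
The \QT{} for $g$, with parameters $m$ and $R$, has one qubit for each integer $k\in[-3m\ln m,\ m\ln(Rm^3)]$. Each qubit starts in the state $(|0\rangle+|1\rangle)/\sqrt2$. The oracle supplies independent angles $\Theta_{v,k}$, distributed as above with $t=e^{-k/m}$.
\begin{description}
\item[$\mathsf{Update}(v,\Delta)$:] Apply $\operatorname{diag}(1,e^{i\Delta\Theta_{v,k}})$ to qubit $k$, for every $k$.
\item[$\mathsf{Query}$:] Measure each qubit in the basis $(|0\rangle\pm|1\rangle)/\sqrt2$, and let $B_k\in\{0,1\}$ indicate the outcome ``$-$''. Return $U=\sum_kB_ke^{k/(3m)}$.
\end{description}
\end{definition}

When the number and size of the updates are polynomial, rounding the angles to $O(\log n)$ bits changes the final state negligibly.

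\begin{lemma}\label{lem:tower}
Suppose that $\lambda=g(\x)\in\{0\}\cup[1,R]$, and let $0<\delta<1/2$. A \QT{} with $O(\delta^{-2}\log(R/\delta))$ qubits estimates $\lambda$ to within $\delta\lambda$ with probability $0.9$.
\end{lemma}
\begin{proof}
Qubit $k$ ends with relative phase $A_k=\sum_v\x_v\Theta_{v,k}$, so $B_k=1$ with probability $(1-\cos A_k)/2$. After averaging over the oracle, the $B_k$ are independent and
\[
\E B_k=\tfrac12\big(1-\exp(-\lambda e^{-k/m})\big).
\]
If $\lambda=0$, then $U=0$ almost surely. Otherwise put $u_k=k/m-\ln\lambda$ and $\psi(u)=\frac12(1-e^{-e^{-u}})e^{u/3}$. The function $\psi$ has bounded variation, and $\psi(u)\le\min(e^{u/3},e^{-2u/3})$. Hence $\sum_{k\in\Z}\psi(u_k)=c_0m+O(1)$, where $c_0=\int\psi$. The indices missing from the tower have $|u_k|>3\ln m$ and contribute $O(1)$ to this sum. Therefore
\[
\E U=\lambda^{1/3}(c_0m+O(1)),\qquad \var U\le\lambda^{2/3}\sum_k\psi(u_k)e^{u_k/3}=O(m\lambda^{2/3}).
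\]
By Chebyshev's inequality, $(U/(c_0m))^3=\lambda(1\pm O(m^{-1/2}))$ with probability $0.9$. Take $m=\Theta(\delta^{-2})$.
\end{proof}

\begin{lemma}\label{lem:classical}
In the one-way game, Bob can sample the outcomes $(B_k)$ for $\x=\y-\bb$ from a classical message whose expected length is $\pi$ bits per qubit.
\end{lemma}
\begin{proof}
Treat each qubit independently. Its phase is $A-A'$, where Alice knows $A$ and Bob knows $A'$. The players share uniform angles $T_1,T_2,\ldots$. Alice accepts $T_j$ with probability $\max(0,\cos(T_j-A))$ and sends the first accepted index in unary. Each trial succeeds with probability $1/\pi$. For the accepted angle $T$, the difference $T-A$ has density $\frac12\cos u$ on $[-\pi/2,\pi/2]$.

Bob outputs $1$ if $\cos(T-A')<0$. If $A$ and $A'$ are at angular distance $\theta\in[0,\pi]$, this has probability $\int_{-\pi/2}^{\theta-\pi/2}\frac12\cos u\,du=(1-\cos\theta)/2$, as required.
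\end{proof}

\section{Analysis of Arbitrary Protocols}\label{sec:converse}

A \emph{histogram} is a vector $\mu\in\R_+^M$. We write $g(\mu)=\sum_{a\in[M]}\mu(a)g(a)$.

\subsection{Histograms with Nearly Equal Harmonic Moments}

\begin{lemma}[witness]\label{lem:witness}
Let $0<\epsilon<1$ and $1<K<K(f,M,\epsilon)$. There are histograms $\alpha,\beta,\omega$ with $\alpha,\beta\le\omega$ entrywise such that
\[
f(\alpha)\le1-\epsilon,\quad f(\beta)=1,\quad f(\omega)\le2,\quad\text{and}\quad |g(\alpha)-g(\beta)|\le g(\omega)/K\ \text{ for all }g\in\Fs.
\]
\end{lemma}
\begin{proof}
Let $\mathcal S\subset(\R^M)^3$ consist of the triples that entrywise dominate $(g-h,\,h-g,\,g+h)$ for some $g,h\in\Fs$. This is a convex cone. It is closed by \cref{lem:compact}, because the third component bounds $g(1)$ and $h(1)$.

By hypothesis, the point $((1+\epsilon)f,\,-(1-\epsilon)f,\,Kf)$ is not in $\mathcal S$. Hence some linear functional $(\alpha,\beta,\tau)$ is nonnegative on $\mathcal S$ and negative at this point. Since $\mathcal S$ contains the nonnegative orthant, $\alpha,\beta,\tau$ are histograms. Taking $h=0$, and then $g=0$, shows that $|g(\alpha)-g(\beta)|\le g(\tau)$ for all $g\in\Fs$. Negativity at the point means that
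\[
(1+\epsilon)f(\alpha)+Kf(\tau)<(1-\epsilon)f(\beta).
\]
In particular $f(\beta)>0$. Rescale so that $f(\beta)=1$, and put $\omega=\alpha+\beta+K\tau$.
\end{proof}

\subsection{Distinguishing Requires Entropy}

Write $H(\sigma)=-\tr\sigma\ln\sigma$, and let $\|\cdot\|_1$ and $\|\cdot\|_2$ be the trace norm and the Hilbert--Schmidt norm. A channel $\Phi$ is \emph{unital} if $\Phi(I)=I$. Unital channels never decrease $H$.

The point of the next lemma is that the dimension does not appear in it. The first step of its proof is the standard two-measurement fluctuation relation for unital channels.

\begin{lemma}\label{lem:entropy}
Let $K>1$. Let $\Phi_0,\Phi_1$ be unital channels on a finite-dimensional system, with $\|\Phi_0X-\Phi_1X\|_2\le\|X\|_2/K$ for all matrices $X$. If a state $\sigma$ satisfies $H(\Phi_i\sigma)\le H(\sigma)+D$ for $i=0,1$, then
\[
\|\Phi_0\sigma-\Phi_1\sigma\|_1^2\le\frac{8D+36}{\ln K}.
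\]
\end{lemma}
\begin{proof}
\emph{Step 1: eigenvalues rarely move by more than a factor $K$.} Fix $i$, and take spectral decompositions $\sigma=\sum_\lambda\lambda E_\lambda$ and $\Phi_i\sigma=\sum_{\lambda'}\lambda'E'_{\lambda'}$. Let $(\Lambda,\Lambda')$ take the value $(\lambda,\lambda')$ with probability $\lambda\tr(E'_{\lambda'}\Phi_i(E_\lambda))$. The marginal probabilities are $\lambda\tr E_\lambda$ and $\lambda'\tr E'_{\lambda'}$. So $Y=\ln(\Lambda/\Lambda')$ is almost surely finite, and $\E Y=H(\Phi_i\sigma)-H(\sigma)\le D$. By unitality,
\[
\E e^{-Y}\le\sum_{\lambda,\lambda'}\lambda'\tr(E'_{\lambda'}\Phi_i(E_\lambda))=\tr\big(\Phi_i(\sigma)\,\Phi_i(I)\big)=1.
\]
Since $|Y|\le Y+2e^{-Y}$, Markov's inequality gives $\pr(|Y|>\ln K)\le\delta$, where $\delta=(D+2)/\ln K$.

\emph{Step 2: slice the spectrum.} For $k\in\Z$, let $\sigma_k$ be the part of $\sigma$ with eigenvalues in $(e^{k-1},e^k]$, and let $p_k=\tr\sigma_k$. Then $\sum_kp_k=1$ and $\|\sigma_k\|_2^2\le e^kp_k$. Let $F_{i,k}$ be the spectral projection of $\Phi_i\sigma$ onto $[e^{k-1}/K,\,e^kK]$. Step 1 gives
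\begin{equation}\label{eq:tail}
\sum_k\tr\big((I-F_{i,k})\,\Phi_i\sigma_k\big)\le\delta.
\end{equation}
An eigenvalue $\lambda'$ of $\Phi_i\sigma$ is counted by $F_{i,k}$ only if $e^k\le eK\lambda'$. Summing a geometric series for each eigenvalue, we get
\begin{equation}\label{eq:rank}
\sum_ke^k\tr F_{i,k}\le5K.
\end{equation}

\emph{Step 3: use the Euclidean bound on each slice.} Let $G_k$ project onto the sum of the ranges of $F_{0,k}$ and $F_{1,k}$. Then $\tr G_k\le\tr F_{0,k}+\tr F_{1,k}$ and $I-G_k\preceq I-F_{i,k}$. By H\"older's inequality, Cauchy--Schwarz, and \eqref{eq:rank},
\[
\sum_k\|G_k(\Phi_0\sigma_k-\Phi_1\sigma_k)\|_1\le\sum_k\sqrt{\tr G_k}\cdot\frac{\sqrt{e^kp_k}}K\le\sqrt{10/K}.
\]
For $X\succeq0$ we have $\|(I-G_k)X\|_1\le\|(I-G_k)X^{1/2}\|_2\|X^{1/2}\|_2=\sqrt{\tr((I-G_k)X)\tr X}$. Together with Cauchy--Schwarz and \eqref{eq:tail}, this gives $\sum_k\|(I-G_k)\Phi_i\sigma_k\|_1\le\sqrt\delta$ for each $i$.

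Hence $\|\Phi_0\sigma-\Phi_1\sigma\|_1\le\sqrt{10/K}+2\sqrt\delta$. The square of the right side is at most $20/K+8\delta\le(8D+36)/\ln K$.
\end{proof}

\subsection{Summing over the Scales}

For a histogram $\mu$, define a random vector $Z_\mu\in\Z^n$ as follows. For each $a\in[M]$, create $\mathrm{Poisson}(\mu(a))$ tokens of value $a$. Give each token a uniform sign and add it to a uniform coordinate. Each coordinate is then a \SPT{} cell for the histogram $\mu$ at level $1/n$, and the coordinates are independent. So for $\theta\in\R^n$,
\begin{equation}\label{eq:char}
\E e^{i\langle\theta,Z_\mu\rangle}=e^{-g_\theta(\mu)},\qquad\text{where}\quad g_\theta=\frac1n\sum_{v\in[n]}f_{\theta_v}\in\Fs.
\end{equation}
Also, the sum of independent copies of $Z_\mu$ and $Z_{\mu'}$ is distributed as $Z_{\mu+\mu'}$.

\begin{lemma}[every scale pays]\label{lem:scales}
Let $K,\epsilon,\alpha,\beta,\omega$ be as in \cref{lem:witness}. Put $F=\max_{a\in[M]}f(a)$, $W=\sum_a\omega(a)$, and $t_j=3^j\cdot8000F/\epsilon^2$. If $L$ integers $j\ge0$ satisfy $t_j\le\sqrt n/(30W)$, then
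\[
Q^\to(f,n,M,\epsilon/20)\ge L\cdot\frac{\ln K-144}{32}.
\]
\end{lemma}
\begin{proof}
Consider an $S$-qubit protocol, and put $q=100nM$. For a histogram $\mu$, \emph{experiment $\mu$} gives Alice a uniform $\y\in\{0,\ldots,q-1\}^n$ and gives Bob $\bb=(\y-Z_\mu)\bmod q$.

\emph{The protocol distinguishes two experiments at each scale.} Fix $t=t_j$ with $j<L$, and let
\[
\mu_0=t(\alpha+2\omega),\qquad\mu_1=t(\beta+2\omega).
\]
Each has total mass at most $3tW\le\sqrt n/10$. With $T=1+2f(\omega)\le5$, we have $f(\mu_0)\le t(T-\epsilon)$ and $f(\mu_1)=tT$. In experiment $\mu_i$, each of the following events has probability at most $0.01$.
\begin{itemize}
\item Two tokens land on the same coordinate. The expected number of such pairs is at most $1/200$.
\item $\y-\bb\ne Z_{\mu_i}$. This has probability at most $\E\sum_v|(Z_{\mu_i})_v|/q\le M\sqrt n/(10q)$.
\item The sum of $f$ over the tokens differs from its mean $f(\mu_i)$ by more than $\epsilon t/4$. Its variance is at most $5tF$, so Chebyshev's inequality bounds the probability by $80F/(\epsilon^2t)$.
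\end{itemize}
Outside these events, $\y-\bb\in[-M,M]^n$, and its moment is at most $t(T-3\epsilon/4)$ for $i=0$ and at least $t(T-\epsilon/4)$ for $i=1$. Bob compares his $(1\pm\epsilon/20)$-estimate with $t(T-\epsilon/2)$. He thereby identifies $i$ with error probability at most $1/3+0.03<3/8$.

\emph{Bob's view as a noisy state.} Fix the shared randomness, and let $\rho_\y$ be Alice's message. Define
\[
\rho=q^{-n}\sum_\y|\y\rangle\langle\y|\otimes\rho_\y,\qquad P_\mu X=\E\,V_{Z_\mu}XV_{Z_\mu}^\dagger,
\]
where $V_z$ subtracts $z$ modulo $q$ in the first register. Then $P_\mu$ is a unital channel, and $P_\mu P_{\mu'}=P_{\mu+\mu'}$. The state $P_\mu\rho$ is the joint state of Bob's input and the message in experiment $\mu$. The previous paragraph therefore shows that
\begin{equation}\label{eq:far}
\E\|P_{\mu_0}\rho-P_{\mu_1}\rho\|_1\ge1/2,
\end{equation}
where the expectation is over the shared randomness.

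\emph{Each scale adds entropy.} Let $\sigma_j=P_{t_j\omega}\rho$, $\Phi_0=P_{t(\alpha+\omega)}$, and $\Phi_1=P_{t(\beta+\omega)}$, so that $\Phi_i\sigma_j=P_{\mu_i}\rho$. Write matrices in the Fourier basis of the first register. By \eqref{eq:char}, $P_\mu$ multiplies the block with frequencies $(\theta,\theta')$ by $e^{-g(\mu)}$, where $g=g_{\theta-\theta'}\in\Fs$. So $\Phi_0-\Phi_1$ multiplies each block by a number of absolute value
\[
e^{-tg(\omega)}\big|e^{-tg(\alpha)}-e^{-tg(\beta)}\big|\le e^{-tg(\omega)}\cdot\frac{tg(\omega)}K\le\frac1K.
\]
Next, since $\alpha,\beta\le\omega$ and $t_{j+1}=3t$,
\[
\sigma_{j+1}=P_{t(\omega-\alpha)}\Phi_0\sigma_j=P_{t(\omega-\beta)}\Phi_1\sigma_j.
\]
Hence $H(\Phi_i\sigma_j)\le H(\sigma_{j+1})$, and \cref{lem:entropy} applies with $D_j=H(\sigma_{j+1})-H(\sigma_j)$. Combining it with \eqref{eq:far} and Jensen's inequality gives $1/4\le(8\,\E D_j+36)/\ln K$. That is, $\E D_j\ge(\ln K-144)/32$.

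Finally, every $\sigma_j$ consists of a uniform classical register and $S$ qubits. Its entropy thus lies between $n\ln q$ and $n\ln q+S\ln2$. It follows that $\sum_{j<L}D_j=H(\sigma_L)-H(\sigma_0)\le S$.
\end{proof}

\begin{remark}
The hard inputs have entries below $100nM$. The bound therefore also applies to algorithms that are only required to be correct on unit-update streams of length $O(n^2M)$.
\end{remark}

\section{Proof of the Main Theorems}\label{sec:main}

\begin{proof}[Proof of \cref{thm:quant}]
\emph{Upper bound.} Take $g,h$ satisfying \eqref{eq:overhead} with error $\epsilon/2$. Put $g_1=2g+h$ and $g_2=g+2h$. Both lie in $\Fs$, both are between $f/2$ and $2Kf$ on $[M]$, and $g_1-g_2=g-h$. After a rescaling, each $g_i(\x)$ lies in $\{0\}\cup[1,4K\kappa n]$.

Apply \cref{lem:tower} to $g_1$ and $g_2$ with $\delta=\epsilon/(8K)$. With probability $0.8$, the difference of the two estimates is within $\epsilon f(\x)/2$ of $g(\x)-h(\x)$, and hence within $\epsilon f(\x)$ of $f(\x)$. For the classical protocol, use \cref{lem:classical} and abort if the message exceeds ten times its expected length. The success probability is then at least $0.7$.

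\emph{Cost of accuracy.} This is proved in \cref{sec:index}.

\emph{Cost of overhead.} If $K(f,M,20\epsilon)\le e^{300}$, the claim follows from the cost of accuracy. Otherwise apply \cref{lem:witness,lem:scales} with $20\epsilon$ in place of $\epsilon$, letting $K$ approach $K(f,M,20\epsilon)$. Since $f$ has no zero in $[M]$ and $f(\omega)\le2$, we have $FW\le2\kappa$. Hence $L\ge\log_3(\epsilon^2\sqrt n/\kappa)-O(1)=\Omega(\log n)$.
\end{proof}

\begin{proof}[Proof of \cref{thm:main}]
The upper bound in \cref{thm:quant} shows that (a) implies (b) and (c). Each of these implies (d).

Assume (d) and fix $\epsilon\in(0,1)$. Choose $c$ such that $Q^\to(f,n,n,\epsilon/20)\le c\log_3n$ for all large $n$. Consider any $M$ and any $K$ with $1<K<K(f,M,\epsilon)$. Fix a witness from \cref{lem:witness}, and let $n\to\infty$ in \cref{lem:scales}. Then $L=\frac12\log_3n-O(1)$, so $\ln K\le144+64c$. This bound does not depend on $M$. Thus $\sup_MK(f,M,\epsilon)<\infty$ for every $\epsilon$, and \cref{lem:compact} gives $f\in\Hc$.
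\end{proof}

\section{Conclusion}

Signed combinations of harmonics were introduced as a sufficient condition for one estimator to work. Among functions of polynomial range, their closure $\Hc$ is exactly the class of moments that can be estimated in logarithmic quantum space. It is also exactly the class that can be estimated with logarithmic one-way communication.

Outside $\Hc$, our bounds place the cost per scale between $\log K$ and $K^2$, and the lower end is attained. We do not know a refinement of the overhead that determines this cost up to a constant factor for every $f$. Our results also do not address the conjecture of \cite{Wang} on universality in polylogarithmic space.

\appendix

\section{Example Functions}

\subsection{Oscillating Powers}
Let $u_p(z)=|z|^p(2+\sin\ln|z|)$ for $z\neq0$, and $u_p(0)=0$.

\begin{lemma}
The function $u_p$ lies in $\Hc$ for $0<p<2$. The functions $u_0$ and $u_2$ are tractable but do not lie in $\Hc$.
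\end{lemma}
\begin{proof}
For $0<\operatorname{Re}s<2$,
\[
\int_0^\infty f_\gamma(z)\gamma^{-1-s}\,d\gamma=J(s)|z|^s,\qquad J(s)=\frac{\pi}{2\Gamma(1+s)\sin(\pi s/2)}.
\]
Since $u_p=2|z|^p+\operatorname{Im}|z|^{p+i}$, this writes $u_p$ as a signed combination of harmonics. Splitting the density into its positive and negative parts gives overhead at most $2+J(p)/|J(p+i)|=O(\frac1p+\frac1{2-p})$.

On $[M]$, each endpoint function is within a factor $1\pm O(\epsilon)$ of a $u_p$ with $p$ at distance $\epsilon/\ln M$ from that endpoint. Its overhead is therefore $O(\epsilon^{-1}\log M)$, so it is tractable by \cite{Wang}.

By \eqref{eq:rep} and dominated convergence, $g(z)/z^2$ converges as $z\to\infty$ for every $g\in\Fs$. But $u_2(z)/z^2$ has limit points $1$ and $3$. So \eqref{eq:overhead} fails on $\Z$ for $\epsilon<1/2$.

For $u_0$, the functions $g,h$ in \eqref{eq:overhead} would be bounded. The averages $\frac1N\sum_{z\le N}f_\gamma(z)$ tend to $1$ for $0<\gamma\le\pi$. By Fatou's lemma, a bounded $g\in\Fs$ is therefore an integral of these $f_\gamma$ against a finite measure, and so its averages converge. The averages of $u_0$ equal $2+\operatorname{Im}(N^i/(1+i))+o(1)$, which has limit points $2\pm1/\sqrt2$. So \eqref{eq:overhead} fails for $\epsilon<1/3$.
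\end{proof}

\subsection{The Legendre Symbol}\label{sec:legendre}
Let $\chi$ be the Legendre symbol modulo a prime $M\equiv1\pmod4$, and let $f(z)=2+\chi(z)$ for $z\ne0$. Since $\kappa=3$, $L_0$-sampling estimates this moment in $O(\log^2n)$ bits for constant $\epsilon$ and $n=M^{\Theta(1)}$.

The twisted P\'olya--Vinogradov inequality states that $\sum_{z\le N}\chi(z)e^{i\gamma z}=O(\sqrt M\log M)$ for all $N\le M$ and all $\gamma$. It implies
\[
\Big|\sum_{z\le M}\chi(z)k_\gamma(z)\Big|=O\Big(\frac{\log M}{\sqrt M}\Big)\sum_{z\le M}k_\gamma(z).
\]
For $\gamma\ge1/M$ this holds because $\sum_{z\le M}f_\gamma(z)=\Omega(M)$. For $\gamma<1/M$ it follows by partial summation, since $k_\gamma$ is increasing and comparable to $z^2$ on $[M]$. By \eqref{eq:rep}, the inequality extends to all of $\Fs$.

If \eqref{eq:overhead} holds with $\epsilon\le1/4$, then $\sum_{z\le M}\chi(z)(g-h)(z)\ge(M-1)/2$, while $\sum_{z\le M}(g+h)(z)\le3KM$. Hence $K=\Omega(\sqrt M/\log M)$. The bound $\Omega(\log K\log n)$ of \cref{thm:quant} is therefore tight for this family.

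\section{Supporting Lower Bounds}\label{sec:support}

\subsection{Accuracy and Universality}\label{sec:index}

We use the quantum lower bound for augmented indexing, also called serial encoding \cite{ANTV}. Suppose that Alice encodes $N_0$ uniform bits, and that Bob can recover any one of them with probability $0.6$ when given the preceding ones. Then her message has $\Omega(N_0)$ qubits.

We also use a gadget from \cite{JKS}. Let $k$ be odd, let $u\in\{\pm1\}^k$ and $i\in[k]$, and let $r\in\{\pm1\}^k$ be shared and uniform. Alice's bit $a$ indicates $\langle u,r\rangle>0$, and Bob's bit $a'$ indicates $r_i>0$. Then $a$ is uniform, and $\pr(a\ne a')=\frac12-u_ic_k$ for a number $c_k\ge1/(4\sqrt k)$ that depends only on $k$.

\begin{proof}[Proof of the cost of accuracy and of \cref{thm:needed}(ii)]
For a fixed $f$, take $d=1$ and choose $z_0\in[M]$ with $f(z_0)>0$. For \cref{thm:needed}(ii), take $d=\lfloor\log_2M\rfloor$ and $z_0=1$. Let $k$ be the largest odd integer with $k\le(16\epsilon)^{-2}$, so that $c_k\ge4\epsilon$, and let $N=6400k$.

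Form blocks $j=1,\ldots,L$, where block $j$ consists of $N$ groups of $2^j$ coordinates. There is room for $L=\Omega(\log(\epsilon^2n))$ blocks. Alice holds strings $u^{j,p}\in\{\pm1\}^k$ for $j\in[L]$ and $0\le p<d$, ordered by decreasing $j$ and then by increasing $p$. She fills each group of block $j$ with the value $z_0\sum_p2^pa_p$, where $a_p$ comes from a fresh gadget for $u^{j,p}$.

To recover $u^{j,p}_i$, Bob cancels the blocks above $j$. In each group of block $j$, he cancels the digits below $p$ and subtracts $z_02^pa'_p$. He then estimates the moment $X$ of the function $f/f(z_0)$ in the first case, and of $\frac12f_{\pi/2^p}$ in the second.

In both cases, a group of block $j'\le j$ contributes $2^{j'}$ times a random variable in $[0,1]$, and these variables are independent. For $j'<j$ the variable has mean $1/2$. For $j'=j$ it indicates $a_p\ne a_p'$. Thus $\E X$ equals a known number minus $u_i^{j,p}c_kN2^j$. Moreover, $\var X\le N4^j$ and $X\le2N2^j$.

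By Chebyshev's inequality, $|X-\E X|<c_kN2^j/2$ with probability $0.99$. The approximation error $\epsilon X$ is at most $c_kN2^j/2$. So Bob succeeds with probability greater than $0.6$, and the message has $\Omega(Ldk)$ qubits.
\end{proof}

\subsection{The Golden Harmonic Moment with Classical Memory}

\begin{proof}[Proof of \cref{thm:needed}(i)]
Put $q=\lfloor n^{1/10}\rfloor$, and let $\|\cdot\|$ denote distance to the nearest integer. Let $w$ be uniform on $\{z\in[q^3]:\|\varphi z\|\le0.01\}$. Then $g_{gold}(w)\le0.002$ and $g_{gold}(w+1)\ge1$.

We first show that $w$ is $o(1)$-close to uniform modulo $d$, uniformly over $1\le d<q$. Each residue class modulo $d$ has at least $q^2$ elements in $[q^3]$. Since $\|h\varphi\|\ge1/(3h)$ for all $h\ge1$, the sum of $e^{2\pi ih\varphi z}$ over the class is $O(hq)$. By the Erd\H{o}s--Tur\'an inequality, $\varphi z\bmod1$ has discrepancy $O(q^{-1/2})$ on each class. So a $0.02+o(1)$ fraction of every class lies in the support of $w$, which proves the claim.

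Suppose that an algorithm uses $S=o(\log^2n)$ bits along some sequence of $n$. Form $L=\Theta(\log n)$ blocks, where block $j$ has $100^j$ coordinates. There are $k=q^8$ players. In turn, player $i$ adds an independent uniform $y_{i,j}\in\{0,\ldots,q-1\}$ to all coordinates of block $j$, for every $j$. Let $r$ be all of the algorithm's randomness, and let $\Pi$ list its $k$ memory states after the players. By the chain rule, some $j$ satisfies
\[
I(y_{\cdot,j};\Pi\mid r,y_{\cdot,>j})\le kS/L=o(k\log q).
\]

Condition on $T=(r,\Pi,y_{\cdot,>j})$. The inputs consistent with $r$ and $\Pi$ form a product set over the players, so the $y_{i,j}$ remain independent. With probability $1-o(1)$ over $T$, at least $k/2$ of them have entropy at least $\frac34\log q$. For large $q$, such a variable takes no value with probability above $1/2$. Its law is therefore a mixture of uniform distributions on pairs.

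Reveal these pairs. At least $k/(2q)$ of them share the same difference $d<q$. Reveal also the values $y_{i,j}$ of all remaining players. Then $\Sigma=\sum_iy_{i,j}$ is a constant plus $d\cdot\mathrm{Bin}(k',1/2)$, with $k'\ge q^7/2$. Shifting $\Sigma$ by a multiple of $d$ of size at most $q^3$ changes its law by $O(q^3/\sqrt{k'})=o(1)$ in total variation. The laws of $w$ and $w+1$ can be coupled to agree modulo $d$ with probability $1-o(1)$. Hence, for $w$ independent of everything else, the laws of $(T,\,w+\iota-\Sigma)$ for $\iota=0$ and $\iota=1$ are $o(1)$-close.

A last player cancels the blocks above $j$ and adds $w+\iota-\Sigma$ to block $j$. The output of the algorithm is a function of $(T,\,w+\iota-\Sigma)$, so its law is nearly independent of $\iota$. However, the final entries are at most $n$, and the moment is at most $0.03\cdot100^j$ for $\iota=0$ and at least $100^j$ for $\iota=1$. This contradicts correctness.
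\end{proof}

\end{document}
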